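# LOW-RANK TRAINING DYNAMICS OF SANDWICH NETWORKS FROM A SINGLE SMOOTHNESS ESTIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that gradient descent (GD) on a two-layer Lipschitz-bounded Sandwich network concentrates its updates in a subspace fixed at initialization. The existing proof derives the gradient in closed form, approximates it term by term at initialization, and separately controls its motion during training. We give a shorter proof based on one observation: the low-rank matrix that approximates the initial gradient is exactly the gradient at the origin. A single Lipschitz estimate therefore controls both the initial spectrum and the later rotation of the singular subspaces, and no formula for the gradient away from the origin is needed. One further short calculation recovers the explicit constants of the original analysis. The argument also shows that data whitening and two of the three trajectory assumptions can be removed.

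## 1 INTRODUCTION

Networks with a prescribed Lipschitz bound come with a certificate against input perturbations. The Sandwich layer (Wang & Manchester, 2023) builds this bound into its weights through a Cayley transformation. Training is then unconstrained, but each weight is a rational function of the trainable matrix, which complicates the gradient.

For deep linear networks, Yaras et al. (2023) showed that GD acts in a small subspace determined at initialization. Xu et al. (2026) proved an approximate version for two-layer perceptrons with smooth activations. The closest work to ours is Anonymous (2027), which adapts their argument to the Sandwich layer. Its main result, Theorem 3.6, is restated with explicit constants as Theorem A.9. The proof, which is the only one we know, uses a closed-form gradient, five lemmas, and the $\sin\Theta$ theorem of Wedin (1972). Its longest step shows that the initial gradient has approximately low rank.

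We obtain that step as a one-line consequence of smoothness, which the proof needs in any case. The supporting ideas are known. Expansion around the origin is common in the study of small initialization (Li et al., 2021; Stöger & Soltanolkotabi, 2021). The block skew-symmetric form of the Cayley map appears in Jauch et al. (2018), and Kume & Yamada (2023) use it to prove Lipschitz continuity of gradients. We keep the choice of subspace from Yaras et al. (2023) and Xu et al. (2026), and the per-step estimate from Xu et al. (2026) and Anonymous (2027). Our contributions are:

1. **A short proof.** We prove Theorem 3.6 of Anonymous (2027) from one smoothness estimate and one matrix identity (Appendices A.1–A.3).
2. **No loss in the constants.** We recover the explicit bounds with a strictly smaller smoothness constant (Appendix A.4).
3. **Fewer assumptions.** The proof does not use whitening, and a small variation needs only the decay of the gradient norm along the trajectory (Remark A.4).

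**Notations.** The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $\odot$ is the entrywise product. Singular values are ordered as $s_1\ge s_2\ge\cdots$. We use Weyl's inequality in the form $|s_i(F)-s_i(F')|\le\|F-F'\|_2$.

## 2 PROBLEM SETUP AND PRELIMINARIES

The model is that of Anonymous (2027). It has one Sandwich layer with gain $g_1>0$ and skew variable frozen at zero, followed by a frozen readout $W_2\in\mathbb R^{K\times m}$. The inputs are $\Xi\in\mathbb R^{d\times N}$, the labels are $T\in\mathbb R^{K\times N}$, and the trainable matrix is $Y\in\mathbb R^{d\times m}$. We absorb the scalar factors by setting

$$X:=\sqrt2\,g_1\Xi,\qquad W:=\sqrt2\,W_2,\qquad x:=\|X\|_2,\qquad w:=\|W\|_2 .$$

With $C:=(I+Y^\top Y)^{-1}$, $A:=2C-I$ and $B:=-2CY^\top$, the network output and the loss are

$$f(Y):=WA\,\sigma(BX),\qquad \mathcal L(Y):=\frac1{2N}\|f(Y)-T\|_F^2. \tag{1}$$

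GD with step size $\eta>0$ reads $Y(t+1)=Y(t)-\eta G(t)$, where $G(t):=\nabla\mathcal L(Y(t))$.

## 3 ANALYSIS OF LOW-RANK TRAINING DYNAMICS

### 3.1 Assumptions

**Assumption 3.1 (Dimensions and initialization).** We have $p:=d-2K>0$ and $Y(0)=\rho Q$, where $\rho>0$ and $QQ^\top=I_d$.

**Assumption 3.2 (Activation).** The function $\sigma$ is twice differentiable, with $\sigma(0)=0$, $a:=\sigma'(0)>0$, $0\le\sigma'\le1$ and $|\sigma''|\le\mu$.

The analysis involves a matrix of rank at most $K$ and a smoothness constant:

$$M:=\frac{2a}{N}XT^\top W=\frac{4ag_1}{N}\Xi T^\top W_2, \tag{2}$$

$$\Lambda:=\frac{4w^2x^2(\sqrt d+1)^2+4wx(\sqrt d+3+\mu x)\big(wx\sqrt d+\|T\|_F\big)}{N}. \tag{3}$$

**Assumption 3.3 (Training trajectory).** There are a horizon $H$ and constants $c_1,c_2\ge1$, $c>0$, $c_3\in(0,1]$ such that, with $\lambda:=e^{-c\eta}$, every $0\le t<H$ satisfies

$$\|G(t)\|_F\le c_1\lambda^t\|G(0)\|_F, \tag{4}$$

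$$\frac{s_i(G(t))}{s_i(G(0))}\le c_2\frac{\|G(t)\|_F}{\|G(0)\|_F}\quad(1\le i\le K), \tag{5}$$

$$s_K(M)-s_{K+1}(G(t))\ge c_3s_K(M). \tag{6}$$

These are the hypotheses of Anonymous (2027), without the whitening condition $\Xi\Xi^\top=\nu I_d$. As in Lemma A.7 of that paper, "sufficiently small $\rho$" means small relative to $c_3s_K(M)$, so $s_K(M)>0$ throughout.

### 3.2 The two-layer theorem

**Definition 3.4 (Distance between subspaces).** Let $U$ and $U'$ each have $K$ orthonormal columns, with principal angles $\theta_i=\arccos s_i(U^\top U')$. Their distance, which is symmetric in the two arguments, is

$$\operatorname{dist}(U,U'):=\Big(\sum_i\sin^2\theta_i\Big)^{1/2}=\big(K-\|U^\top U'\|_F^2\big)^{1/2}=\|(I-UU^\top)U'\|_F .$$

Let $U_t$ and $V_t$ hold the top $K$ left and right singular vectors from any singular value decomposition (SVD) of $G(t)$. Define

$$\alpha(t):=\max\{\operatorname{dist}(U_t,U_0),\operatorname{dist}(V_t,V_0)\},\qquad e(t):=\sqrt{s_1^2(G(t))\frac{\alpha^2(t)}p+s_{K+1}^2(G(t))}.$$

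**Theorem 3.5** (Theorem 3.6 of Anonymous, 2027). *Let Assumptions 3.1–3.3 hold, with $\eta\le1$ and $\Lambda\sqrt d\,\rho\le c_3s_K(M)/2$. There are orthogonal matrices $L\in\mathbb R^{d\times d}$ and $R\in\mathbb R^{m\times m}$, depending only on $Y(0)$ and $G(0)$, for which*

$$Y(t)=L\begin{bmatrix}\widetilde Y_1(t)&\widetilde Y_2(t)\\ \widetilde Y_3(t)&\widetilde Y_4(t)\end{bmatrix}R^\top,\qquad \widetilde Y_2(0)=0,\quad \widetilde Y_3(0)=0,\quad \widetilde Y_4(0)=\rho I_p, \tag{7}$$

*where $\widetilde Y_1(t)\in\mathbb R^{2K\times(m-p)}$. For $0\le t<H$ and $j\in\{2,3,4\}$,*

$$\frac{\|\widetilde Y_j(t+1)-\widetilde Y_j(t)\|_F}{\sqrt p}\le\eta\,e(t). \tag{8}$$

*Moreover,*

$$e(0)\le\Lambda\sqrt d\,\rho,\qquad e(t)\le\kappa\,\frac{\lambda^t(1-\lambda^t)}{\sqrt p}+s_{K+1}(G(t))\quad(1\le t<H), \tag{9}$$

*where*

$$\kappa:=\frac{9c_1^2c_2(1+1/c)\,\Lambda\,s_1(M)\|M\|_F}{2c_3s_K(M)}.$$

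**Proof sketch.** The weights $A$ and $B$ are blocks of one orthogonal Cayley transform, whose derivatives are uniformly bounded. Hence $\nabla\mathcal L$ is $\Lambda$-Lipschitz. We apply this fact twice. Between $0$ and $Y(0)$, it shows that $G(0)$ is within $O(\rho)$ of $\nabla\mathcal L(0)=M$. Between $Y(0)$ and $Y(t)$, it shows that the gradient, and with it the leading singular subspaces, moves by $O(1-\lambda^t)$. Together with the decay of the gradient, these give (9). Statements (7) and (8) are linear algebra. The full proof is in Appendices A.1–A.3.

**The architecture enters only through Lemma A.1.** The rest of the argument applies to any loss whose gradient is Lipschitz and has rank $K$ at the origin.

## 4 CONCLUSION

The concentration theorem for two-layer Sandwich networks follows from smoothness of the loss and the low rank of its gradient at the origin. This removes the closed-form gradient from the proof and weakens the hypotheses. The decay condition (4) remains an assumption, as in the original theorem.

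## A APPENDIX

Dots denote derivatives at $\tau=0$ along a line $Y+\tau D$ with $\|D\|_F=1$.

### A.1 Gradient smoothness

**Lemma A.1.** *Under Assumption 3.2, $\nabla\mathcal L(0)=M$, and $\nabla\mathcal L$ is $\Lambda$-Lipschitz in the Frobenius norm.*

*Proof.* At $Y=0$ we have $A=I$, $B=0$ and $\dot B=-2D^\top$. Thus $f=0$ and $\dot f=-2aWD^\top X$, so $\dot{\mathcal L}=-\langle T,\dot f\rangle/N=\langle M,D\rangle$. This is the first claim.

For general $Y$, set

$$S(Y):=\begin{bmatrix}0&Y^\top\\-Y&0\end{bmatrix},\qquad P:=(I+S(Y))^{-1}=\begin{bmatrix}C&-CY^\top\\YC&I-YCY^\top\end{bmatrix},\qquad \Gamma:=2P-I=\begin{bmatrix}A&B\\-B^\top&*\end{bmatrix}.$$

Skew-symmetry gives $\|(I\pm S)z\|^2=\|z\|^2+\|Sz\|^2$. Hence $\|P\|_2\le1$, and $\Gamma=(I-S)P$ is orthogonal. Differentiating the inverse,

$$\dot\Gamma=-2PS(D)P,\qquad \ddot\Gamma=4PS(D)PS(D)P .$$

Here $\|S(D)\|_2\le1$ and $\|S(D)\|_F=\sqrt2$. Since $B$ occurs twice in $\Gamma$, we obtain the first two rows of the following table of upper bounds.

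| Quantity | Norm | Value | First derivative | Second derivative |
|---|---|---|---|---|
| $A$ | spectral | $1$ | $2$ | $4$ |
| $B$ | Frobenius | $\sqrt d$ | $2$ | $4$ |
| $\sigma(BX)$ | Frobenius | $x\sqrt d$ | $2x$ | $4x+4\mu x^2$ |
| $f$ | Frobenius | $wx\sqrt d$ | $2wx(\sqrt d+1)$ | $4wx(\sqrt d+3+\mu x)$ |

For the third row, put $Z=BX$. Then $|\sigma(Z)|\le|Z|$ entrywise, and the two derivatives of $\sigma(Z)$ are $\sigma'(Z)\odot\dot Z$ and $\sigma'(Z)\odot\ddot Z+\sigma''(Z)\odot\dot Z\odot\dot Z$. The fourth row is the product rule for $WA\,\sigma(Z)$.

Since $N\ddot{\mathcal L}=\|\dot f\|_F^2+\langle f-T,\ddot f\rangle$, the fourth row gives $|\ddot{\mathcal L}|\le\Lambda$ for all $Y$ and $D$. The loss is twice differentiable, so its Hessian is symmetric and therefore has operator norm at most $\Lambda$. The mean value inequality finishes the proof. ∎

### A.2 Rotation of the singular subspaces

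The next lemma is the case of Wedin's bound that we need. We include its standard short proof; compare Chen et al. (2020, Section 2.4.3).

**Lemma A.2.** *For any two matrices $G(0),G(t)\in\mathbb R^{d\times m}$,*

$$\big(s_K(G(0))-s_{K+1}(G(t))\big)\,\alpha(t)\le\|G(t)-G(0)\|_F .$$

*Proof.* Transposing both matrices if necessary, assume $\alpha(t)=\operatorname{dist}(U_t,U_0)$. Let $\Pi:=I-U_tU_t^\top$, and write $G(0)V_0=U_0\Sigma_0$, where $\Sigma_0$ holds the top $K$ singular values. Since $\Pi G(t)V_t=0$,

$$\Pi U_0\Sigma_0=\Pi\big(G(0)-G(t)\big)V_0+\Pi G(t)\,(I-V_tV_t^\top)V_0 .$$

The left side has Frobenius norm at least $s_K(G(0))\alpha(t)$. Since $\|\Pi G(t)\|_2=s_{K+1}(G(t))$, the right side has Frobenius norm at most $\|G(t)-G(0)\|_F+s_{K+1}(G(t))\alpha(t)$. ∎

### A.3 Low-rank training dynamics

We state the complete theorem in terms of any upper bound $r$ on $\|G(0)-M\|_2$.

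**Theorem A.3.** *Let Assumptions 3.1–3.3 hold, let $r\ge\|G(0)-M\|_2$, and set*

$$\ell(t):=\eta c_1\|G(0)\|_F\frac{1-\lambda^t}{1-\lambda},\qquad q(t):=s_K(M)-r-s_{K+1}(G(t)).$$

*Then (7) and (8) hold with $L,R$ depending only on $Y(0)$ and $G(0)$, and $e(0)\le r$. For each $1\le t<H$ with $q(t)>0$,*

$$e(t)\le\sqrt{(c_1c_2)^2\lambda^{2t}\big(s_1(M)+r\big)^2\frac{\delta^2(t)}p+s_{K+1}^2(G(t))},\qquad \delta(t):=\frac{\Lambda\ell(t)}{q(t)}. \tag{10}$$

*Proof.* **The decomposition.** The matrix $[\,U_0\ \ QV_0\,]$ has $2K$ columns. Choose $L_s\in\mathbb R^{d\times p}$ with orthonormal columns orthogonal to all of them, and put $R_s:=Q^\top L_s$. Then $R_s$ has orthonormal columns, and

$$L_s^\top U_0=0,\qquad R_s^\top V_0=0,\qquad Y(0)R_s=\rho L_s,\qquad L_s^\top Y(0)=\rho R_s^\top .$$

Complete these to orthogonal matrices $L=[\,L_a\ L_s\,]$ and $R=[\,R_a\ R_s\,]$. The last two identities give (7).

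**The increments.** Write the SVD of $G(t)$ as $\sum_is_iu_iv_i^\top$. Since $L_s^\top U_0=0$, we have $\|L_s^\top U_t\|_F\le\alpha(t)$, so

$$\|L_s^\top G(t)\|_F^2=\sum_is_i^2\|L_s^\top u_i\|^2\le s_1^2\alpha^2(t)+s_{K+1}^2\,p=p\,e^2(t).$$

The same computation bounds $\|G(t)R_s\|_F^2$. Each increment in (8) is a submatrix of $-\eta L_s^\top G(t)R$ or of $-\eta L^\top G(t)R_s$, which proves (8).

**The size of $e(t)$.** Since $\operatorname{rank}M\le K$, Weyl's inequality gives $e(0)=s_{K+1}(G(0))\le r$. Summing (4) gives $\|Y(t)-Y(0)\|_F\le\ell(t)$. By Weyl's inequality and Lemmas A.2 and A.1,

$$q(t)\,\alpha(t)\le\|G(t)-G(0)\|_F\le\Lambda\ell(t),$$

so $\alpha(t)\le\delta(t)$. Finally, (4), (5) and Weyl's inequality give $s_1(G(t))\le c_1c_2\lambda^t(s_1(M)+r)$. Substituting these two bounds into $e(t)$ proves (10). ∎

*Proof of Theorem 3.5.* By Lemma A.1,

$$\|G(0)-M\|_F=\|\nabla\mathcal L(\rho Q)-\nabla\mathcal L(0)\|_F\le\Lambda\sqrt d\,\rho=:r, \tag{11}$$

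so Theorem A.3 applies with this $r$. From $r\le c_3s_K(M)/2$ and (6),

$$q(t)\ge\tfrac12c_3s_K(M),\qquad s_1(M)+r\le\tfrac32s_1(M),\qquad \|G(0)\|_F\le\tfrac32\|M\|_F .$$

Also, $e^{c\eta}\ge1+c\eta$ gives $\eta/(1-\lambda)\le\eta+1/c\le1+1/c$. Insert these bounds in (10) and use $\sqrt{y^2+z^2}\le y+z$ for $y,z\ge0$ to obtain (9). ∎

This completes the proof of the main theorem. The remaining material refines it.

**Remark A.4 (Removing (5) and (6)).** Add Lemma A.2 to its version with the two matrices exchanged, and discard the nonnegative gap of $G(t)$. This gives

$$\big(s_K(G(0))-s_{K+1}(G(0))\big)\alpha(t)\le2\|G(t)-G(0)\|_F,$$

a single-gap bound in the spirit of Yu et al. (2014). If $\Lambda\sqrt d\,\rho\le s_K(M)/4$, then by (11) the gap on the left is at least $s_K(M)/2$, so $\alpha(t)\le4\Lambda\ell(t)/s_K(M)$. Moreover, (4) and (11) give $s_1(G(t))\le c_1\lambda^t\|G(0)\|_F$ and $\|G(0)\|_F\le\frac54\|M\|_F$. Thus for $\eta\le1$, statements (7)–(9) hold without (5) and (6), with $\kappa=7c_1^2(1+1/c)\Lambda\|M\|_F^2/s_K(M)$.

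### A.4 Recovering the explicit constants

Theorem A.9 of Anonymous (2027) is Theorem A.3 with particular constants $L_G$ and $r_\rho$ in place of $\Lambda$ and $r$. Its proof also requires $q(t)>0$. For whitened data, $x=\sqrt{2\nu}\,g_1$, and the constants defined in Lemmas A.5 and A.6 of that paper become

$$L_G=\frac{16w^2x^2d+4wx\sqrt d\,(4+\mu x)\big(wx\sqrt d+\|T\|_F\big)}N,$$

$$r_\rho=wv\,(4\rho u+4\rho^2x+2\mu\epsilon x)+h\|M\|_2+\frac{2aw^2xu}N,$$

where

$$\epsilon:=\frac{2x\rho}{1+\rho^2},\qquad u:=a\epsilon+\frac\mu2\epsilon^2,\qquad v:=\frac{w\epsilon\sqrt d+\|T\|_F}N,\qquad h:=\frac{3\rho^2+\rho^4}{(1+\rho^2)^2}.$$

Since $d>1$, termwise comparison with (3) shows $\Lambda<L_G$. It remains to check that $r=r_\rho$ is admissible in Theorem A.3. The error terms below, and the bound on $\|\sigma(Z)\|_2$, are those of Anonymous (2027). We read them off from one directional derivative.

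**Lemma A.5.** *Under Assumptions 3.1 and 3.2, $\|G(0)-M\|_2\le r_\rho$ for every $\rho>0$.*

*Proof.* At $Y=\rho Q$, the matrix $Z=BX=-\frac{2\rho}{1+\rho^2}Q^\top X$ has $\|Z\|_2\le\epsilon$ and $\|Z\|_F\le\epsilon\sqrt d$. Hence $\|f-T\|_F\le Nv$. The entries of $\sigma(Z)-aZ$ are at most $\mu Z_{ij}^2/2$ in absolute value. Its absolute row and column sums, and therefore its spectral norm, are at most $\mu\epsilon^2/2$. So $\|\sigma(Z)\|_2\le u$.

Next, $\dot A=-2C(D^\top Y+Y^\top D)C$ has $\|\dot A\|_F\le4\rho$, and $B=-(A+I)Y^\top$ gives $\dot B=-2CD^\top-\dot AY^\top$. Therefore $\dot f=-2aWACD^\top X+WE$, where

$$E:=\dot A\sigma(Z)-A\big[\sigma'(Z)\odot(\dot AY^\top X)\big]-2A\big[(\sigma'(Z)-a)\odot(CD^\top X)\big].$$

The three terms of $E$ have Frobenius norms at most $4\rho u$, $4\rho^2x$ and $2\mu\epsilon x$. Pairing $\dot f$ with $(f-T)/N$ and maximizing over $D$ gives

$$\|G(0)-\widehat M\|_F\le wv\,(4\rho u+4\rho^2x+2\mu\epsilon x),\qquad \widehat M:=\Big(M-\frac{2a}NXf^\top W\Big)AC. \tag{12}$$

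The symmetric matrix $AC$ has its eigenvalues in $\{1,1-h\}$ and norm at most $1$, while $\|f\|_2\le wu$. Thus $\|\widehat M-M\|_2\le h\|M\|_2+2aw^2xu/N$. Adding (12) proves the claim. ∎

**Remark A.6 (The two values of $u$).** Equation (193) of Anonymous (2027) prints $u=a\epsilon$, omitting the quadratic term that its proof uses in (110). We used the value from the proof. The printed value gives a radius $r_\rho'=r_\rho-O(\rho^2)$, and the bounds with $r'_\rho$ and $L_G$ also follow for sufficiently small $\rho$.

For $t\ge1$, condition (6) shows that replacing $r_\rho$ by $r'_\rho$ changes $(s_1(M)+r)/q(t)$ by a factor $1+O(\rho^2)$, uniformly in $t$. The strict inequality $\Lambda<L_G$ absorbs this factor. For $t=0$, we have $\operatorname{rank}\widehat M\le K$, so $e(0)$ is at most the bound in (12). That bound exceeds the corresponding part of $r_\rho'$ by $O(\rho^3)$, while $r'_\rho$ contains the additional term $2a^2w^2x\epsilon/N$, which is of order $\rho$.
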